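# Which belief-revision methods track the truth?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent who ranks possible worlds by plausibility can rearrange her ranking in many ways when an observation arrives. The usual way to choose among them is to lay down postulates, such as those of AGM [1] and of Darwiche and Pearl [9], and to defend each on intuitive grounds. Learning Theory offers another test: a method should converge to the truth whenever any method can. Baltag, Gierasimczuk and Smets [3, 5] call such methods *universal*, and they examine three candidates. On truthful data, conditioning and lexicographic revision are universal, while Boutilier's minimal revision [7] is not. On *fair* streams, where finitely many errors occur and are later corrected, only lexicographic revision survives. But three methods are a small sample. How many others pass the same test? Is there a gentler method that is equally reliable? Which postulates does a reliable agent *have* to obey?

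We show that the test has essentially one solution. Consider any rule for rearranging finite linear orders that ignores the names of worlds (*neutrality*) and compares two worlds without consulting worlds less plausible than both (*locality*). Our main theorem says that, if such a rule is universal for fair streams, then it is lexicographic revision. No rationality postulate is assumed, not even that the agent believes what she has just observed. The AGM and Darwiche–Pearl postulates come out as conclusions.

There is a similar converse for truthful streams. There, the universal rules are exactly those that act like conditioning, with the refuted worlds placed at the back in any order. The two characterizations differ by a single postulate, Darwiche and Pearl's disputed C2 (see [12]), which is thus the exact price of tolerating errors. When every proposition is observable and several data may arrive together, we can even drop the assumption that the agent keeps a ranking. A reliable learner who responds only to the content of her observations needs $n!$ memory states for $n$ worlds, and lexicographic revision is the only one that attains this bound.

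Two lines of earlier work meet here. The first fixes a method and measures its learning power. Kelly [11] compares a list of operators on prediction problems. The results of [3] are extended in [4] to general inductive problems. Baccini, Christoff, Gierasimczuk and Verbrugge [2] characterize the successful *priors* of the three methods above (for minimal revision, on finite states). We characterize the successful *methods*. The second line singles out lexicographic revision axiomatically, by Recalcitrance [13], by symmetry and independence conditions [10], or, together with minimal and restrained revision [6], as one of three "elementary" operators [8]. We take neutrality from Chandler and Booth [8], and locality is a weak relative of the independence of irrelevant alternatives used in [8, 10]. Those characterizations start from the AGM postulates and do not involve convergence to truth.

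The difficulty is that universality seems to demand very little. It constrains only the top of the ranking, only in the limit, and only for one prior, which may be tailored to the problem. In fact, when data arrive one at a time and locality is dropped, there are other universal methods. We give examples marking this and two further limits of the results. All proofs are in the Appendix.

## 2 Notation and Basic Definitions

We use the framework of [3]. As in [5], a datum is identified with the set of worlds where it holds.

**Definition 1.** A set *distinguishes* two worlds if it contains exactly one of them. An *epistemic state* $(S,\Phi)$ consists of a nonempty countable set $S$ of worlds and a countable family $\Phi\subseteq\mathcal P(S)$ of *data*, such that any two worlds are distinguished by a datum. It is *finite* if $S$ is finite. It is *separated* if for all $x\ne y$ some datum contains $x$ but not $y$. It is *negation-closed* if $\Phi$ is closed under complement.

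We write $\overline P$ for $S\setminus P$, and $\bar z$ for $S\setminus\{z\}$.

**Definition 2.** A *data set* is a finite $\rho\subseteq\Phi$. Its *content* is $\bigcap\rho$ (or $S$, if $\rho=\emptyset$), and it is *true* at the worlds in its content. A *stream* is an infinite sequence of data sets. A stream or finite sequence is *simple* if each of its data sets consists of one datum.

**Definition 3.** A stream is *sound* for $s$ if all its data sets are true at $s$. It is *complete* for $s$ if every datum true at $s$ occurs in it. On a negation-closed state, it is *fair* for $s$ if:

1. all but finitely many of its data sets are true at $s$;
2. every datum true at $s$ occurs in a data set true at $s$;
3. whenever a datum $p$ false at $s$ occurs, $\overline p$ occurs in a later data set true at $s$.

**Fairness for Data Sets.** For simple streams, Definition 3 is exactly the notion of [3, 5]. For general streams, [3] does not require the data sets in clauses 2 and 3 to be true. Some such requirement is needed for lexicographic revision to be universal. Without it, on the four worlds determined by independent data $p,q$, the streams
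$$\{p,q\},\{\overline q\},\{\overline q\},\dots\qquad\text{and}\qquad\{\overline p,q\},\{\overline q\},\{\overline q\},\dots$$
would be fair for the two $\overline q$-worlds respectively. Lexicographic revision never changes the comparison of these two worlds on either stream, so it would fail on one. The uniqueness part of our main theorem uses only simple streams and does not depend on this adjustment.

## 3 Revision Methods and Their Properties

A *plausibility order* is a total preorder $\le$ on a set of worlds. A *ranking* is a plausibility order without ties. When $x<y$, we say that $x$ is *better* than $y$, or *precedes* $y$.

**Definition 4.** A *revision method* $R$ assigns to each plausibility order $\le$ on a set $S$, and each nonempty *input* $P\subseteq S$, a plausibility order $R(\le,P)$ on $S$. A *ranking method* is defined in the same way, with rankings as arguments and values.

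A method processes a stream by starting from a *prior* and revising by the content of each data set in turn. Empty contents are skipped. Its *conjecture* at each stage is the set of best worlds. The priors of a ranking method are rankings, as are the priors used for the universality results of [3].

**Definition 5.** A method *identifies* $(S,\Phi)$ from a given kind of stream if there is a prior such that, for each $s\in S$ and each stream of that kind for $s$, the conjecture is eventually always $\{s\}$. It is *universal* on a class of states if it identifies every member that some learner, of whatever form, identifies.

**Postulates.** We refer to the following conditions by their customary names [9, 13].

- **AGM.** For finite $S$, the best worlds of $R(\le,P)$ are the $\le$-best worlds of $P$.
- **C1.** Revision by $P$ does not change the order within $P$.
- **C2.** Revision by $P$ does not change the order within $\overline P$.
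- **Recalcitrance.** After revision by $P$, every world of $P$ precedes every world of $\overline P$.

*Lexicographic revision*, Lex, is the method determined by C1, C2 and Recalcitrance. It satisfies AGM. It also satisfies the other two Darwiche–Pearl postulates, which say that a world of $P$ never loses ground to a world of $\overline P$.

**Structural Properties.** The next two conditions do not say in which direction an input should move a world.

**Definition 6.** A method $R$ is *neutral* if every bijection that carries $(\le,P)$ to $(\le',P')$ also carries $R(\le,P)$ to $R(\le',P')$. A ranking method is *local* if, for every initial segment $T$ of $\le$ that meets $P$,
$$R(\le,P)|_T=R({\le}|_T,\;P\cap T).$$

Many ranking methods are neutral and local. Examples are Lex, the method that never changes anything, and, for each $k$, the method that moves just the $k$ best worlds of $P$ to the front. The case $k=1$ is minimal revision.

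The following sufficient conditions for learning are essentially those of [3].

**Proposition 1.**
(a) Lex identifies every negation-closed state from fair streams. Any prior works if the state is finite, and any ranking of type $\omega$ works otherwise.
(b) A ranking method satisfying C1 and Recalcitrance on finite rankings identifies every finite state from sound and complete streams.

On these classes, then, being universal means identifying every state.

## 4 Uniqueness of Truth-Tracking Methods

**Uniqueness for Fair Streams.** Our main result is a converse to Proposition 1(a).

**Theorem 1.** For a neutral and local ranking method $R$, the following are equivalent:

(a) $R$ is universal for simple fair streams on finite negation-closed states;
(b) $R$ is universal for fair streams on finite negation-closed states;
(c) $R$ agrees with Lex on every ranking that is finite or of type $\omega$.

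The proof first recovers a ranking from the long-run behavior of the method, and shows that it is the ranking the method actually holds. This gives C1 and C2. Recalcitrance is harder, because a violation may occur only in rankings where it does no harm. We show that any violation lets the stream insert worlds between two worlds that only one datum and its complement distinguish. The stream can then build a ranking in which the same violation prevents convergence to the truth.

**Uniqueness for Truthful Streams.** Without errors, everything except C2 is still forced.

**Theorem 2.** For a neutral and local ranking method $R$, the following are equivalent:

(a) $R$ is universal for sound and complete streams on finite separated states;
(b) $R$ is universal for sound and complete streams on all finite states;
(c) $R$ satisfies C1 and Recalcitrance on every ranking that is finite or of type $\omega$.

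On finite states and sound streams, such a method makes the same conjectures as conditioning from the same prior.

**Uniqueness without Structural Assumptions.** Call $(S,\mathcal P(S))$ the *full state* on a finite set $S$. This is the usual setting of Belief Revision: a finite propositional language, any sentence of which may be an input.

**Definition 7.** A *machine* over $S$ consists of a set $M$ of memory states, an initial state, a successor $m\cdot P\in M$ for each $m\in M$ and nonempty $P\subseteq S$, and a conjecture for each $m\in M$. It processes the contents of a stream, and identifies states, in the same way as a method.

**Theorem 3.** Let $S$ have $n\ge2$ worlds.
(a) An AGM revision method identifies the full state on $S$ from fair streams iff it agrees with Lex on all rankings of $S$.
(b) A machine that identifies the full state on $S$ from fair streams has at least $n!$ memory states. If it has exactly $n!$, then, up to renaming its states, it is Lex on the rankings of $S$.

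In (a) the method need not be neutral or local, it may create ties, and its prior may be any plausibility order.

**Orders with Ties.** An agent who starts from a ranking and uses Lex never meets a tie. So universality alone cannot prescribe how to revise orders with ties. It does so if we ask that success be independent of the prior.

**Proposition 2.** A neutral AGM revision method identifies every finite negation-closed state from simple fair streams, *starting from every prior*, iff it agrees with Lex on all finite plausibility orders.

**Limits of Uniqueness.** If locality is replaced by AGM, part of Theorem 1 remains.

**Proposition 3.** If a neutral AGM ranking method satisfies Theorem 1(a), then it satisfies C1 and C2 on finite rankings.

Recalcitrance does not remain, by part (a) of the next result. That part also shows that Theorem 3(a) fails for simple streams, and part (b) shows the same for Theorem 2.

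**Proposition 4.** There are neutral ranking methods $R_1,R_2$ that satisfy AGM and all four Darwiche–Pearl postulates, and violate Recalcitrance on five worlds, such that:
(a) $R_1$ is universal for simple fair streams on negation-closed states;
(b) $R_2$ is local, and is universal for simple sound and complete streams on finite states.

The bound $\omega$ in Theorem 1 cannot be raised, even by requiring universality on infinite states.

**Proposition 5.** Some neutral and local ranking method is universal for fair streams on all negation-closed states, yet differs from Lex on a ranking of type $\omega+1$.

We leave open whether Theorem 1 has an analogue, for simple streams, for methods that both create ties and choose their prior.

# APPENDIX

## A Proofs from Section 3

**Proposition 1**

*Proof.* (a) Fix a stream fair for $s$, and let $t\neq s$. Under Lex, the comparison of $s$ and $t$ is decided by the latest content that distinguishes them, or by the prior if there is none.

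Suppose a content contains $t$ but not $s$. Then so does some datum $p$ of that data set. By fairness, $\overline p$ occurs in a later true data set, whose content contains $s$ but not $t$. Hence, once the finitely many errors have been made and corrected, $t\le s$ can hold only if it held in the prior and no content has yet distinguished the two worlds. The prior has finitely many such $t$. Each lies outside some datum true at $s$, so each is eventually distinguished from $s$ by a true data set.

(b) By C1 and Recalcitrance, on a sound stream the worlds satisfying all data so far form an initial segment, in their prior order. Take a prior that ranks worlds by increasing number of true data, breaking ties arbitrarily. Each world preceding $s$ lies outside some datum true at $s$, and so eventually leaves that segment. □

## B Uniqueness for Fair Streams: Proofs

The *positions* of a ranking of $n$ worlds are $1,\dots,n$, with the best world at position 1. The *word* of an input $P$ has a 1 at the positions occupied by $P$ and a 0 elsewhere. A neutral ranking method permutes the positions in a way that depends only on this word.

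A datum is *standing* after a finite simple sequence $\sigma$ if it occurs in $\sigma$ and its complement does not occur after its last occurrence. The following is immediate from Definition 3.

**(F)** If $\tau$ is a simple stream sound for $s$, and every datum true at $s$ is standing after $\sigma$ or occurs in $\tau$, then $\sigma$ followed by $\tau$ is fair for $s$.

**Definition 8.** Let $R$ be a neutral ranking method. Given a finite ranking and worlds $x\ne y$, list the other worlds as $z_1<\dots<z_{n-2}$. The *test* for $\{x,y\}$ repeats the inputs $S,\bar z_1,\dots,\bar z_{n-2}$ forever. Write $x\lhd y$ if $R$, started from this ranking, converges to $\{x\}$ on the test.

The relation $\lhd$ is asymmetric. By neutrality it depends only on $n$ and the positions of the two worlds, so we also regard it as a relation on positions.

**Lemma 1.** Let $R$ be a neutral ranking method satisfying Theorem 1(a), and let $n\geq2$.

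1. $\lhd$ is a linear order on the $n$ positions, and its first element is 1.
2. Input $\{z\}$ makes $z$ the $\lhd$-first world (*front rule*). Input $\bar z$ makes $z$ the $\lhd$-last world (*back rule*). In both cases $\lhd$ is unchanged among the other worlds.
3. An input that does not distinguish $x$ and $y$ leaves $\lhd$ unchanged between them.

*Proof.* (1) For a world $c$ of an $n$-element set $S$, consider the negation-closed state with data
$$\Phi_c=\{\emptyset,S\}\cup\{\{a\},\bar a : a\ne c\},$$
and fix a successful prior. Call a finite simple sequence *decisive* if, for every $a\ne c$, one of $\{a\},\bar a$ is standing after it. The test for $\{a,c\}$ consists of exactly the data true at both worlds. The only other datum true at $a$ is $\{a\}$, and the only other datum true at $c$ is $\bar a$. So by (F), after a decisive sequence,
$$a\lhd c\ \text{ if $\{a\}$ is standing},\qquad c\lhd a\ \text{ if $\bar a$ is standing}.\tag{$*$}$$

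For $k=1,\dots,n$, choose a decisive sequence after which $\{a\}$ is standing for exactly $k-1$ worlds $a\neq c$. Let $p_k$ be the resulting position of $c$. By $(*)$, $p_k$ is $\lhd$-comparable with every other position and has exactly $k-1$ predecessors. The $p_k$ are therefore distinct and exhaust the positions. It follows that $\lhd$ is the linear order $p_1\lhd\dots\lhd p_n$.

Continue the sequence chosen for $k=1$ by repeating $S$. This stream is fair for $c$, and by $(*)$ it keeps $c$ at $p_1$. Since $c$ must eventually be best, $p_1=1$.

(2) Fix positions $i\ne j$. By (1), some decisive sequence puts $c$ at $j$. Let $a$ be the world then at $i$, and report $\{a\}$. Applying $(*)$ before and after the report, we find that $a\lhd c$ afterwards, and that the relation of $c$ to every third world is unchanged. By neutrality, the same holds for the worlds at positions $i,j$ of any ranking. Since $j$ was arbitrary, this is the front rule. Reporting $\bar a$ instead gives the back rule.

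(3) Let $x\lhd y$ in a ranking $\le$, and let $P$ be an input that does not distinguish them. Use the state with data $\Phi_y\cup\{P,\overline P\}$, and fix a successful prior for it.

Report $\{a\}$ for each $a$ that is $\lhd$-before $y$ in $\le$, in reverse $\lhd$-order. Then report $\bar a$ for each $a$ that is $\lhd$-after $y$, in $\lhd$-order. By (2), this sequence $\sigma$ produces the $\lhd$-order of $\le$, and hence, by (1), the ranking $\le$ itself. After $\sigma$ the datum $\{x\}$ is standing. Neither $P$ nor $\overline P$ equals $\bar x$, so reporting them leaves $\{x\}$ standing.

If $x,y\in P$, then $\sigma$, followed by $P$ and the test, is fair for $x$ by (F). Hence $x\lhd y$ in $R(\le,P)$.

If $x,y\notin P$, then $\sigma$, followed by $P$, $\overline P$ and the test, is fair for $x$. Hence $x\lhd y$ after both revisions. By the previous case, revision by $\overline P$ does not alter $\lhd$ between $x$ and $y$, so $x\lhd y$ already held in $R(\le,P)$. □

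**Lemma 2.** Let $R$ be a neutral and local ranking method. Suppose that, for every $n\ge2$, $\lhd$ is linear with first position 1 and the back rule holds. Then $\lhd$ coincides with $<$ in every finite ranking.

*Proof.* We use induction on $n$. The case $n=2$ is immediate. Let $n\ge3$, and list the positions as $1=p_1\lhd\dots\lhd p_n$. Revise by $\bar z$, where $z$ is the best world. By the back rule, $z$ moves to $p_n$, and for $r\ge2$ the world at $p_r$ moves to $p_{r-1}$. By locality and the induction hypothesis, among the worlds that started at positions $1,\dots,n-1$, the world $z$ ends last and the others keep their order.

If $p_k=n$ for some $k<n$, then the world at $p_{k+1}$ is one of those others. It moves to position $n$, behind $z$, which is a contradiction. So $p_n=n$.

The worlds at $p_2,\dots,p_{n-1}$ therefore keep their order. This means that $p_r<p_{r+1}$ iff $p_{r-1}<p_r$, for $2\le r\le n-2$. Since $p_1=1<p_2$, the list is increasing. □

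**Lemma 3.** A neutral and local ranking method satisfying Theorem 1(a) satisfies C1, C2 and Recalcitrance on finite rankings.

*Proof.* By Lemmas 1 and 2, C1 and C2 hold, and the front and back rules hold for the ranking itself. We prove Recalcitrance in four steps.

*Step 1. After revision by $P$, the best world of $P$ precedes all of $\overline P$.*

Assume $P\ne S$. Let $x$ be best in $P$ and $y$ best in $\overline P$. On the initial segment ending with the worse of the two, the input is either $\{x\}$ or the complement of $\{y\}$. By locality and the front or back rule, $x$ ends before $y$. Now apply C2.

*Step 2. A family of states.*

Given a finite $S$ and $Q\subseteq S$, with $x\in Q$ and $y\notin Q$, let $\Phi(x,y,Q)$ consist of $Q$, $\overline Q$, and all sets that do not distinguish $x$ and $y$. This is a negation-closed epistemic state. Fix a successful prior, and call a ranking *reachable* if some finite simple sequence produces it from that prior. When $y<x$, the *gap* is the list of worlds strictly between $y$ and $x$.

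**(A)** *If $\le$ is reachable, then $x$ precedes $y$ in $R(\le,Q)$.*

Reach $\le$, report $Q$, and then cycle through all sets containing both $x$ and $y$. This is fair for $x$ by (F), so $x$ eventually precedes $y$. By C1, their order does not change after $Q$.

**(B)** *If a ranking with $y<x$ is reachable, then so is every ranking with $y<x$ whose gap is a subsequence of the original gap.*

For $z\ne x,y$, both $\{z\}$ and $\bar z$ are data. Use them to move each world outside the desired gap, other than $x$ and $y$, to the front or the back in the required order.

**(C)** *Every ranking with $y<x$ whose gap lies within $Q$ is reachable.*

Starting from the prior, move the worlds of $Q\setminus\{x\}$ to the front, in an order containing the desired gap as a subsequence. Move the worlds of $\overline Q\setminus\{y\}$ to the back. Now $x$ is worst in $Q$ and $y$ is best in $\overline Q$. Report $\overline Q$. By Step 1, $y$ then precedes all of $Q$, and by C2 the order within $Q$ is unchanged. So the desired gap is a subsequence of the actual one, and (B) applies.

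*Step 3. If $y$ is the worst world of $\overline P$ and $y<x$, then $x$ precedes $y$ after revision by $P$.*

The world $x$ and the gap lie within $P$. Apply (C) and then (A), with $Q=P$.

*Step 4. Recalcitrance holds.*

Suppose that it fails for a word $w$ of length $m$. Let $i$ be the position of the first 0 of $w$, let $j$ be that of the last 1, and let $k$ be that of the last 0. By C1 and C2, on input $w$ the world from $i$ ends before the world from $j$.

We have $i<j$. Otherwise $w$ would begin with $1^j0$ and $i=j+1$, and locality and the back rule would put the world from $j$ before the world from $i$.

Consider the padded word $w^+=w1^{3m}$. On this input:

- the world from $i$ ends before the world from $j$, by locality;
- the world from $j$ ends before the $3m$ added worlds, and these keep their order, by C1;
- the added worlds end before the world from $k$, by Step 3.

Hence $i<k$, and *revision by $w^+$ inserts all the added worlds, in order, between the worlds from $i$ and $k$*.

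Now take $|S|=4m$ and $|Q|=2m$. Choose distinct worlds $v_1,\dots,v_m$ with $v_r\in Q$ iff $w_r=1$. Put
$$y=v_i,\qquad x=v_j,\qquad G=(v_{i+1},\dots,v_{j-1}),$$
and work in $\Phi(x,y,Q)$. Take a ranking in which:

- $y$ is at position $i$ and $x$ is at position $k$;
- the positions between them hold worlds of $Q\setminus\{v_1,\dots,v_m\}$, a set with at least $m$ elements;
- $G$ appears, in order, among the last $3m$ positions.

This ranking is reachable by (C). The set whose word in it is $w^+$ contains neither $x$ nor $y$, so it is a datum. Reporting it gives a ranking with $y<x$ whose gap contains $G$ as a subsequence. By (B), some ranking that begins with $v_1,\dots,v_m$ is reachable.

In this last ranking the word of $Q$ begins with $w$. By locality, $y$ still precedes $x$ after revision by $Q$. This contradicts (A). □

**Theorem 1**

*Proof.* Proposition 1(a) gives (c)⇒(b), and (b)⇒(a) is immediate. If (a) holds, then by Lemma 3, $R$ agrees with Lex on finite rankings. In a ranking of type $\omega$, any two worlds lie in a finite initial segment that meets the input. Locality therefore gives (c). □

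## C Uniqueness for Truthful Streams: Proofs

**Theorem 2**

*Proof.* Proposition 1(b) gives (c)⇒(b), and (b)⇒(a) is immediate. Assume (a). For $|S|=n\ge2$, consider the separated state with data $\{S\}\cup\{\bar z:z\in S\}$, and fix a successful prior. Present each nonempty input $P$ as the data set $\{S\}\cup\{\bar z:z\notin P\}$.

Suppose that every input of a finite sequence contains $x$, and that some input omits $y$. Followed by the test for $\{x,y\}$, this sequence is sound and complete for $x$. Therefore
$$x\lhd y\ \text{ after any such sequence.}\tag{$**$}$$

Call a set of positions *leading* if each of its members is $\lhd$-before each position outside it. By asymmetry, any two leading sets are nested. By $(**)$, revising the prior by $P$ sends $P$ to a leading set. So there is exactly one leading set of each size, and $\lhd$ is the linear order with these initial segments.

Every word containing a 1 is the word of some input in the prior. By neutrality, then, in *every* ranking, revision by $P$ puts $P$ before $\overline P$ in the order $\lhd$. In particular, repeating the input $\{x\}$ keeps $x$ at the $\lhd$-first position. That stream is sound and complete for $x$, so this position is 1.

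Next let $i\lhd j$, and let $w$ be a word with 1s at $i$ and $j$. Say that $i$ is the $r$-th position in the order $\lhd$. Revise the prior by a set of size $r$. The world $x$ now at $i$ belongs to that set, and the world $y$ now at $j$ does not. Revise by the set whose word is now $w$. By $(**)$, we still have $x\lhd y$. By neutrality, revision by any $P$ preserves $\lhd$ within $P$.

So C1 and Recalcitrance hold for $\lhd$. Together they imply the back rule, and Lemma 2 shows that $\lhd$ is $<$. Locality extends the conclusion to type $\omega$, as before. □

## D Arbitrary Orders and Machines: Proofs

**Theorem 3**

*Proof.* We distinguish memory states by their continuations, as in the Myhill–Nerode theorem [14]. Fix a successful machine. Write $x\lhd_m y$ if the machine, started at $m$, converges to $\{x\}$ on the constant input $\{x,y\}$. This relation is asymmetric. For a ranking $\lambda=(x_1<\dots<x_n)$, let $m_\lambda$ be the memory state reached by the inputs $\{x_n\},\dots,\{x_1\}$.

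*Claim.* The relation $\lhd_m$ is the strict order of $\lambda$ when $m=m_\lambda$, and that of $\mathrm{Lex}(\lambda,P)$ when $m=m_\lambda\cdot P$.

Let $x$ precede $y$ in $\mathrm{Lex}(\lambda,P)$, and consider the inputs
$$\{x_n\},\dots,\{x_1\},\ P,\ \{x,y\},\{x,y\},\dots$$
Present an input $A$ containing $x$ as the data set of all supersets of $A$. Present any other input $A$ as $\{A\}$. We check that this stream is fair for $x$.

It has finitely many errors, and the data set presenting $\{x\}$ contains every datum true at $x$. It remains to find, for each input $A$ omitting $x$, a later input $B$ that contains $x$ and is disjoint from $A$. If $y\notin A$, take $B=\{x,y\}$. If $y\in A$, then $A$ is not the displayed occurrence of $P$, since $x$ precedes $y$ in $\mathrm{Lex}(\lambda,P)$. So $A$ is the singleton $\{y\}$ in the initial part. Either $x$ precedes $y$ in $\lambda$, and $B=\{x\}$ comes later, or else $x\in P$ and $y\notin P$, and we take $B=P$.

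Thus $x\lhd_m y$ at $m=m_\lambda\cdot P$. The same argument with $P$ omitted handles $m_\lambda$. Asymmetry now gives the Claim.

(b) By the Claim, the $n!$ states $m_\lambda$ are distinct. If there are no others, the Claim also gives $m_\lambda\cdot P=m_{\mathrm{Lex}(\lambda,P)}$. In particular, the input $\{x_1,x_2\}$ fixes $m_\lambda$. The machine converges to $\{x_1\}$ on this constant input, so its conjecture at $m_\lambda$ is $\{x_1\}$.

(a) A method with a prior is a machine whose memory states are plausibility orders. Under AGM, on the constant input $\{x,y\}$ it keeps conjecturing the initially best worlds of $\{x,y\}$. So $\lhd_m$ is the strict part of the order $m$. The Claim gives $m_\lambda=\lambda$ and $R(\lambda,P)=\mathrm{Lex}(\lambda,P)$. The converse follows from Proposition 1(a), with a ranking as prior. □

**Proposition 2**

*Proof.* Lex succeeds by Proposition 1(a). Conversely, let $R$ be neutral, AGM, and successful from every prior. We first show:

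**(M)** If $\{x,y\}$ is a datum, and every datum containing $x$ but not $y$ is standing after $\sigma$, then $x<y$ after $\sigma$.

Otherwise, report $\{x,y\}$ and then cycle through the data containing both worlds. This is fair for $x$ by (F), but AGM keeps $y$ among the best worlds forever.

Recalcitrance follows by applying (M) in $\Phi(x,y,P)$, with $\sigma=(P)$ and an arbitrary prior. If two worlds are tied and the input does not distinguish them, they stay tied, by neutrality applied to their transposition. It remains to treat $x<y$ when the input $P$ does not distinguish them.

Let $\le$ have levels $L_1<\dots<L_k$, and put $Q_r=L_1\cup\dots\cup L_r$. Start from the prior in which all worlds are tied, and report $\sigma=(Q_1,\dots,Q_{k-1})$. Worlds of the same level stay tied. For any $x<y$, consider the state whose data are the $Q_r$ $(r<k)$, their complements, and all sets that do not distinguish $x$ and $y$. Every datum containing $x$ but not $y$ is one of the $Q_r$, and is standing. By (M), $x$ precedes $y$ after $\sigma$. Hence $\sigma$ produces exactly $\le$.

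If $P$ does not distinguish $x$ and $y$, those data are still standing after $P$ is reported. So (M) shows that $x$ precedes $y$ in $R(\le,P)$. This completes the proof of C1 and C2. □

## E Limits of Uniqueness: Proofs

**Proposition 3**

*Proof.* Let $x<y$. By AGM, revision by $\{x,y\}$ puts $x$ at position 1, so $x\lhd y$ afterwards, by Lemma 1(1). By Lemma 1(3), $x\lhd y$ held before. Thus $\lhd$ is $<$, and Lemma 1(3) is the conjunction of C1 and C2. □

**Proposition 4**

*Proof.* Call a revision *exceptional* if the ranking begins with five worlds $a<b<c<d<e$ on which the input has word $00101$. The method $R_2$ applies Lex and then, if the revision is exceptional, moves $a$ to second place. The method $R_1$ agrees with $R_2$ on rankings of exactly five worlds, and with Lex on all others. So its only departure from Lex is the output $c<a<e<b<d$.

Both methods are neutral and satisfy AGM, C1 and C2. The only world outside the input that can end before a world inside it is $a$, which was already best. So the other Darwiche–Pearl postulates hold, while Recalcitrance fails. The method $R_2$ is local, because moving $a$ to second place, behind $c$, leaves the Lex order of $a,b,c,d$ unchanged.

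(a) By Proposition 1(a), we need only consider $|S|=5$. The data $S$ and $\emptyset$ change nothing, and we ignore them. Obtain the prior from any ranking by applying Lex to one datum from each complementary pair. Count these reports as part of the history when deciding which data are standing. The following hold initially, and we show that they persist:

1. whenever $u<v$, some standing datum contains $u$ but not $v$;
2. the latest datum has word $10100$, or $1^k0^{5-k}$ with $0<k<5$, in the current ranking.

Let $p$ be reported. Then (2) holds by the definition of $R_1$. For (1), suppose $u<v$ afterwards. If $p$ contains $u$ but not $v$, it is a witness. If $p$ does not distinguish them, their order is unchanged. Their old witness is not $\overline p$, so it is still standing.

Otherwise the revision is exceptional and $(u,v)=(a,e)$. By (2) before the revision, the previous datum $q$ contains the best world $a$ and omits the worst world $e$. Also $q\ne\overline p$, because $\overline p$ had word $11010$. So $q$ is still standing, and is a witness.

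On a simple fair stream for $s$, eventually every standing datum contains $s$. By (1), nothing then precedes $s$.

(b) Enumerate the data. In the prior, put $u<v$ iff the first datum distinguishing them contains $v$. Fix a world $s$ and a simple sound and complete stream for it. For each $t$ preceding $s$ in the prior, let $q_t$ be the first datum distinguishing them. It is true at $s$. The following hold initially, and we show that they persist:

1. if $t$ currently precedes $s$, then it did so in the prior, and $q_t$ has not been reported;
2. the list of worlds up to and including $s$ is in prior order, except that its first two members may be interchanged.

A non-exceptional revision by $p$ just deletes the worlds outside $p$ from this list, which preserves both claims. In an exceptional revision, either $s=c$, and $s$ becomes best, or $s$ is at position at least 5. In the second case, the new list is $c,a$, followed by the worlds of $p$ from position 5 through $s$. So (2) persists.

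For (1) we need only $p\ne q_a$. By (2) before the revision, $a<c<d<s$ in the prior. These four worlds therefore agree on all data enumerated before $q_a$. Since $c<d$ in the prior, $c\in q_a$ implies $d\in q_a$. But $p$ contains $c$ and omits $d$, so $p\neq q_a$.

Every $q_t$ is eventually reported. From then on $s$ is best, by (1). □

**Proposition 5**

*Proof.* Let $R$ agree with Lex, unless the ranking has an initial segment $T$ of type $\omega$ on which the input has word $0101\cdots$. In that case, $R$ applies Lex to $T$ and leaves the remaining worlds behind $T$ in their old order. This method is neutral. It is local, since an initial segment either includes $T$ or is a finite part of it. It differs from Lex on the word $(01)^\omega1$.

On finite states $R$ is Lex. Given an infinite negation-closed state, let $\mathcal B$ be the countable Boolean algebra generated by its data. Choose a prior of type $\omega$ in which every infinite $C\in\mathcal B$ contains two consecutive worlds. To construct it, alternately append the first unused world of a fixed enumeration of $S$, and two unused members of the next infinite $C\in\mathcal B$, if any remains.

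Every ranking that Lex reaches from this prior is a concatenation of finitely many members of $\mathcal B$, each in prior order. Its initial segment of type $\omega$ consists of finitely many worlds followed by the first infinite block $C$. If a content $P$ alternated on this segment, then $C\cap P$ would be an infinite member of $\mathcal B$. It would contain two worlds consecutive in the prior, and hence adjacent in the current ranking, contradicting alternation.

So $R$ never departs from Lex when started from this prior, and Proposition 1(a) applies. □
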